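# Rothschild's Pricing Theorems Can Fail on an Interval of Prices

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A store that must discover its demand curve from its own sales may never discover the best price. Rothschild [10] showed this for a store that chooses from a finite list of prices and discounts the future. His assumption on beliefs was that the probabilities of a sale at the listed prices have a continuous, positive joint density. His first theorem says that the store may settle on a wrong price. His second says that, apart from ties, it settles on some price. He left open whether these theorems hold when price is a continuous variable.

Much subsequent work suggests that they do. McLennan [7] found permanent errors with a continuum of prices and two possible demand curves. Easley and Kiefer [2] and Kiefer and Nyarko [6] studied limiting beliefs in more general problems. Kaji, Kandori and Yamamoto [5] have recently shown that in a linear Gaussian model, under regularity conditions, an optimizing agent who discounts ends with the wrong slope almost surely.

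The positive results closest to ours leave Rothschild's setting. Aghion, Bolton, Harris and Jullien [1] show that the best action is learned if there is no discounting. They reach the same conclusion if there is no noise and payoffs are analytic, or smooth and quasi-concave. Slivkins, Xu and Zuo [11] show that, with finitely many actions and payoff functions, a greedy rule succeeds exactly when the mean payoff of an inferior action reveals that it is inferior. Rothschild's assumption excludes this kind of identification.

We keep the noise, the discounting and the assumption on beliefs, which we impose on every finite set of prices in an interval. We show that both theorems can fail.

* There are priors satisfying the assumption under which the price converges almost surely to the globally best price. This holds for every discount factor below one, including zero, and every optimal strategy. Yet the same store errs with positive probability on every finite list of two or more prices. Such priors are weakly dense among priors on continuous demand curves (Theorem I).
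* There are priors satisfying the assumption under which optimal prices oscillate forever. With positive probability they do so even though the best price is unique (Theorem II). The well-known examples of nonconvergence [4, 8] rely on misspecified beliefs, while ours are correctly specified.
* The best price can be learned almost surely even when all demand curves are infinitely differentiable and strictly decreasing. Here the assumption is replaced by the requirement that the sale probabilities at any finite set of prices have a law equivalent to Lebesgue measure on the decreasing vectors (Theorem III).

In all these statements the true demand curve is drawn from the store's prior. The priors are specially constructed. They show what the assumption implies, and we do not suggest that stores usually hold them.

Section 2 presents the model and the idea behind the examples. Section 3 contains the proofs. Section 4 gives a condition that restores permanent errors.

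## 2. THE MODEL

Prices are measured net of unit cost and lie in $P=[a,b]$, where $0<a<b$. One customer arrives in each period $t=0,1,\dots$ and, quoted the price $p$, buys with probability $\Pi(p)$. Given $\Pi$, customers act independently. We work with the profit curve $R(p)=p\Pi(p)$. Let $\mathcal R$ be the set of continuous functions on $P$ with $0<R(p)<p$, under the uniform norm. A *prior* is a Borel probability on $\mathcal R$.

The store chooses prices from a closed set $A\subset P$, its *menu*. A strategy assigns a price to each finite history of sales and refusals. Write $p_t$ for the price in period $t$, and $E_t$ for expectation given the preceding history. For a discount factor $\delta\in[0,1)$, a strategy is *optimal* if after every history it maximizes

$$v_t=(1-\delta)\,E_t\sum_{s\ge0}\delta^sR(p_{t+s}).$$

Every finite history has positive probability. The set of strategies is compact under pointwise convergence, and the value after each history is continuous in the strategy. Optimal strategies therefore exist.

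Rothschild's assumption, imposed on all finite sets of prices, is the following.

**Condition D.** For all $p_1<\dots<p_k$ in $P$, the vector $(R(p_1),\dots,R(p_k))$ has a density that is continuous and positive on $\prod_i(0,p_i)$.

For a store that knows that demand slopes downward we use a second condition.

**Condition D′.** For all $p_1<\dots<p_k$ in $P$, the law of $(R(p_1),\dots,R(p_k))$ is equivalent to Lebesgue measure on

$$\Omega(\mathbf p)=\{\mathbf r:\ 1>r_1/p_1>\dots>r_k/p_k>0\}.$$

Here is an informal account of the examples. In the long run the store knows the profit at the price it charges, and it expects no other price to do better. Suppose every curve that it still considers possible is strictly convex at that price. Then so is their average, and some neighboring price looks better. The store cannot stop there.

We therefore build profit curves as chains of shallow convex arcs, which can approximate any curve. The store can stop only where two arcs join. We place these *knots* in sets so thin that curves of other shapes almost surely miss them. Finding one knot then tells the store which knot is highest. Because the knots are random, a list of prices fixed in advance almost surely contains none of them.

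The difficulty is that our family must be rich enough to satisfy Condition D, and its possible knots are dense. A little posterior weight on a nearby knot could cancel the convexity of all the other curves. Lemma 4 shows how to prevent this.

## 3. ANALYSIS OF THE MODEL

### A. Preliminaries

Let $M_t(p)=E_tR(p)$. Let $\nu$ be the conditional law of $R$ given the entire infinite history, and let $M$ be its mean. The first lemma is a version of known results [1, 2, 9].

**LEMMA 1.** *Under an optimal strategy on a menu $A$, almost surely every accumulation point $p$ of the prices has two properties: $\nu$-almost every curve passes through $(p,R(p))$, and $p$ maximizes $M$ on $A$. In particular, all accumulation points yield the same true profit. Moreover, $Ev_t$ is nondecreasing and converges to $E\lim_t R(p_t)$.*

*Proof.* By the convergence theorem for conditional expectations in a separable Banach space, $E_tR$ and $E_tR^2$ almost surely converge uniformly to the corresponding moments of $\nu$. Bayes' rule gives, whether or not a sale occurs,

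$$|M_{t+1}(p_t)-M_t(p_t)|\ge b^{-1}\operatorname{Var}_tR(p_t).$$

Thus the variance under $\nu$ vanishes at each accumulation point. Using a countable dense set of these points, we see that $\nu$-almost every curve agrees with $M$ at all of them. Since $\nu$ is the conditional law of the true curve, the true curve almost surely does so too.

The store can charge one price forever, so $v_t\ge\max_AM_t\ge M_t(p_t)$. Also

$$(1-\delta)\,[v_t-M_t(p_t)]=\delta\,[E_tv_{t+1}-v_t].$$

Taking expectations and summing shows that $v_t-M_t(p_t)\to0$ almost surely. Hence accumulation points maximize $M$ on $A$, and both $v_t$ and $R(p_t)$ tend to $\max_AM$. Finally, $v_t$ is a bounded submartingale. This follows from the last display if $\delta>0$, and from $v_t=\max_AM_t$ if $\delta=0$. ∎

Next we verify Rothschild's conclusions for finite menus, in the form needed for comparison.

**LEMMA 2.** *Assume D or D′, and let the menu be finite with at least two prices. An optimal strategy almost surely settles on one price. With positive probability this is not the best price on the menu.*

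*Proof.* Ties have probability zero, so the first assertion follows from Lemma 1. If the store almost surely settles on the highest price, the second assertion is immediate.

Otherwise there are a lower price $p$ and a finite history $h$ such that, with positive probability, $h$ occurs and $p$ is charged ever after. Given $R$, this event has probability $\ell_h(R)\phi(R(p))$, where $\ell_h>0$ is the likelihood of $h$. So $\phi>0$ on a set of positive Lebesgue measure. Under either condition there is positive probability that $R(p)$ lies in this set while the next higher price is more profitable. ∎

The examples use two independent sources of randomness. The first is a variable $V$ with the Cantor distribution on the middle-thirds set $\mathcal C$. This distribution gives an interval of length $h$ probability $O(h^{1/2})$. The second is the random function

$$Z(p)=\tfrac12e^{-b}\sum_{m\ge0}\xi_m\,\frac{p^m}{m!},$$

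where the $\xi_m\in[-1,1]$ are independent with density $\theta(x)=(1-|x|)^+$. On $P$ we have $|Z|,|Z'|,|Z''|\le\frac12$. On any compact interval the realizations of $Z$ form a compact set in $C^2$.

**LEMMA 3.** *For distinct real numbers $p_1,\dots,p_k$, the vector $(Z(p_i))_i$ has a density $\gamma(\mathbf p;\mathbf z)$. It is jointly continuous, and it is bounded when $\mathbf p$ ranges over a compact set of such tuples. Also $\gamma(\mathbf p;0)>0$.*

*Proof.* The vector equals $W(\xi_0,\dots,\xi_{k-1})^{\top}+T$, where $W$ is an invertible scaled Vandermonde matrix and the tail $T$ is independent of these coefficients. Hence

$$\gamma(\mathbf p;\mathbf z)=|\det W|^{-1}\,E\prod_i\theta\big([W^{-1}(\mathbf z-T)]_i\big).$$

Continuity and boundedness follow. Positivity at zero holds because $T$ lies in any given neighborhood of zero with positive probability. ∎

### B. Where Prices Can Accumulate

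Suppose that for each *type* $j=1,2,\dots$ we have a compact set $\mathcal R_j\subset\mathcal R$, a probability $\mu_j$ on it, and a compact set $S_j$ in the plane. Assume:

(a) If $R\in\mathcal R_j$, then $R'(a)\ge0\ge R'(b)$, and $R(p)-p^2$ is convex on every interval over which the graph of $R$ misses $S_j$.

(b) If $i\ne j$, then $\mu_i$-almost every graph misses $S_j$.

Given positive weights $w_j$ summing to one, draw a type $J$ with these probabilities and then draw $R$ from $\mu_J$.

**LEMMA 4.** *There are numbers $\omega_j>0$ with the following property. If $w_j\le\omega_j$ for all large $j$, then for every $\delta\in[0,1)$ and every optimal strategy on $P$, almost surely every accumulation point $p$ satisfies $(p,R(p))\in S_J$.*

*Proof.* For a point $z=(p,r)$, let $\rho_j(z)$ be the smaller of $1$ and

$$\inf\{|p'-p|:\ \text{some }\tilde R\in\mathcal R_j\text{ has }\tilde R(p)=r\text{ and }(p',\tilde R(p'))\in S_j\}.$$

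By compactness, $\rho_j$ is lower semicontinuous and is positive off $S_j$. It thus has a positive minimum on any graph that misses $S_j$. By (b) we can choose $h_j>0$ so that, under each $\mu_i$ with $i<j$, the minimum of $\rho_j$ on the graph is below $h_j$ with probability at most $2^{-j}$. Put $\omega_j=2^{-j}h_j^2$.

Let $\nu_j$ be the probability of type $j$ given the entire history. Three things hold almost surely:

1. The true graph misses every $S_j$ with $j\ne J$.
2. For all large $j$, $\rho_j\ge h_j$ along the whole true graph, by the Borel–Cantelli lemma.
3. $\sum_j\nu_j/h_j^2<\infty$, because its expectation is $\sum_jw_j/h_j^2$.

Suppose that $p$ is an accumulation point and $z=(p,R(p))\notin S_J$. Then every $\rho_j(z)$ is positive and $\sum_j\nu_j/\rho_j(z)^2<\infty$. Therefore, as $h\downarrow0$,

$$e(h):=\sum_{j:\,\rho_j(z)\le h}\nu_j\ \le\ h^2\sum_{j:\,\rho_j(z)\le h}\frac{\nu_j}{\rho_j(z)^2}=o(h^2).$$

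If $p$ is interior, put $\Delta_hf=\frac12[f(p+h)+f(p-h)]-f(p)$. If $p=a$, put $\Delta_hf=f(a+h)-f(a)$, and if $p=b$, put $\Delta_hf=f(b-h)-f(b)$.

By (a), a curve of type $j$ through $z$ has $\Delta_h\tilde R\ge h^2$ whenever $\rho_j(z)>h$. Every curve has $\Delta_h\tilde R\ge-b$. Since $\nu$ is carried by curves through $z$,

$$\Delta_hM\ge(1-e(h))h^2-b\,e(h)>0$$

for small $h$. So $p$ does not maximize $M$, contrary to Lemma 1. ∎

### C. The Basic Results

**THEOREM I.** *There is a prior satisfying Condition D, with full support in $\mathcal R$, under which $R$ almost surely has a unique maximizer $p^*$ and the following holds. For every $\delta\in[0,1)$ and every optimal strategy on $P$,*

$$p_t\to p^*\quad\text{almost surely.}$$

*Such priors are weakly dense in the set of all priors.*

*Proof.* **Step 1: The curves.** Let $\psi(0)=0$ and $\psi(d)=1/\log(1/d)$ for $0<d\le e^{-4}$. Then $\psi''\le-\psi'/(2d)$, and $\psi'\to\infty$ as $d\downarrow0$.

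For a finite set $X\subset(a,b)$, let $d_X(p)$ be the distance from $p$ to $X$, and call $\max_Pd_X$ the mesh of $X$. Given a polynomial $F$, consider

$$R(p)=F(p)-\psi(d_X(p))\,(1+Z(p)).\tag{1}$$

The points of $X$ are the knots of this curve. Suppose that, for an integer $N$,

$$1/N<F(p)<p-1/N,\qquad |F'(p)|<N,\qquad|F''(p)|<N\qquad(p\in P).\tag{2}$$

Where $d_X$ is smooth, $R''\ge-N+\psi'/(4d_X)-\psi'-\psi/2$. Midway between adjacent knots, $R'$ jumps upward. Each of $R'(a)$ and $-R'(b)$ is at least $-N+\psi'/2-\psi/2$, with $\psi$ and $\psi'$ evaluated at the distance from that endpoint to $X$.

Hence there is $m_N\in(0,e^{-4})$ such that a mesh below $m_N$ ensures the following, for every $Z$:

* $R\in\mathcal R$ and $R'(a)>0>R'(b)$;
* $R(p)-p^2$ is convex on each interval into which $X$ divides $P$;
* at least three knots exceed $\max_PF$ (this is used in Theorem II).

Call $(F,X)$ *admissible* if (2) holds for some $N$ with the mesh below $m_N$, and $F$ takes distinct values on $X$. For an admissible pair, the unique maximizer of (1) is the knot at which $F$ is largest, whatever $Z$ may be.

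**Step 2: The types.** Admissible pairs with a given bound on the degree and a given number of knots form an open subset of a Euclidean space. Take the disjoint union of these open sets. Let $O_1,O_2,\dots$ list a countable base of nonempty open sets for it, with each member repeated infinitely often.

Choose $F_j$, $X_j$ and $c_j>0$ recursively, writing $K_j=X_j+c_j\mathcal C$. We require that $(F_j,X_j+u)\in O_j$ for $0\le u\le c_j$. We also require that the intervals $[x,x+c_j]$, $x\in X_j$, be disjoint from one another and from $K_1,\dots,K_{j-1}$. This is possible because the earlier sets are closed and nowhere dense.

Let $\mu_j$ be the law of (1) with $F=F_j$ and $X=X_j+U$, where $U=c_jV$. Let $\mathcal R_j$ be the compact set of its realizations, and let $S_j$ be the graph of $F_j$ over $K_j$. Step 1 gives (a). For (b) we use the following fact.

(∗) *If $K\subset P$ is compact and Lebesgue null, and $H$ is Lipschitz on $K$, then almost surely every $p\in K$ with $R(p)=H(p)$ is a knot of $R$.*

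To see this, fix $U,\xi_1,\xi_2,\dots$. Away from the knots, the equation $R(p)=H(p)$ determines $\xi_0$ as a locally Lipschitz function of $p\in K$. The values of this function form a null set, and $\xi_0$ has a density. This proves (∗).

The knots of type $i$ lie in $K_i$, which is disjoint from $K_j$. So (∗) implies (b).

**Step 3: The densities.** Fix $p_1<\dots<p_k$. Almost surely no $p_i$ is a knot. With $s_i=\psi(d_{X_j+U}(p_i))$, the density of $(R(p_i))_i$ under $\mu_j$ is

$$g_j(\mathbf p;\mathbf r)=E\left[\gamma\Big(\mathbf p;\Big(\frac{F_j(p_i)-r_i}{s_i}-1\Big)_i\Big)\prod_is_i^{-1}\right].\tag{3}$$

The singularities of $s_i^{-1}$ are logarithmic, and $V$ gives intervals of length $h$ probability $O(h^{1/2})$. So each moment of $s_i^{-1}$ is finite, uniformly in $p_i$. By Hölder's inequality and dominated convergence, $g_j$ is continuous in $\mathbf r$. It also has a finite bound $G_j$ over all tuples with $k\le j$ and gaps at least $1/j$.

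Choose positive weights with

$$w_j\le\min(\omega_j,\,2^{-j}/G_j)\quad\text{for all large }j.\tag{4}$$

For each $\mathbf p$, the density $\sum_jw_jg_j$ then converges uniformly and is continuous.

To prove positivity, fix $\mathbf r$ with $0<r_i<p_i$. Take a polynomial $F_0\in\mathcal R$ through the points $(p_i,r_i)$. Take $X$ of small mesh avoiding the $p_i$, and let $F$ be $F_0$ plus the Lagrange interpolant of the values $\psi(d_X(p_i))$. As the mesh shrinks, $F\to F_0$ in $C^2$. So for small mesh, (2) and the mesh requirement hold for some $N$.

For this pair the second argument of $\gamma$ in (3) is zero, so the integrand is positive. It stays positive when we add a small multiple of $p$ to $F$ to separate its values on $X$. There is thus a nonempty open set of admissible pairs on which the $d_X(p_i)$ are bounded away from zero and the integrand is positive. This set contains some $O_j$, and then $g_j(\mathbf p;\mathbf r)>0$. Condition D follows.

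**Step 4: Learning.** A curve of type $j$ lies strictly below $F_j$ except at its knots. By Lemma 4, therefore, almost surely every accumulation point belongs to $X_J+U$.

By the disjointness in Step 2, any one point of $X_J+U$ determines both $J$ and $U$. So $(J,U)$ is almost surely a function of $\limsup p_t$, and $\nu$ is carried by curves with the true $J$ and $U$. All these curves have the same unique maximizer $p^*$. It is therefore the unique maximizer of $M$, and Lemma 1 gives $p_t\to p^*$.

**Step 5: Approximation.** Given $R_0\in\mathcal R$ and $\varepsilon>0$, the admissible pairs with $\|F-R_0\|+\frac32\max_P\psi(d_X)<\varepsilon$ form a nonempty open set. So some $\mathcal R_j$ lies within $\varepsilon$ of $R_0$, which proves full support. Since (4) leaves any finite number of weights free, our priors approximate every finitely supported prior. They are therefore weakly dense. ∎

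We turn to convergence. By Lemma 1, prices can oscillate only among points of equal profit. Under Condition D, any two prices named in advance almost surely have different profits. The store may nevertheless find a tied pair for itself.

**THEOREM II.** *For every $\varepsilon\in(0,1)$ there is a prior satisfying Condition D such that, for every $\delta\in[0,1)$ and every optimal strategy on $P$:*

(i) *With probability at least $1-\varepsilon$, the curve $R$ has exactly two maximizers, one within $\varepsilon$ of each end of $P$, and both are accumulation points of the prices.*

(ii) *With positive probability, $R$ has a unique maximizer, while the prices have exactly two accumulation points and neither is that maximizer.*

The proof raises two knots by spikes. If one spike is higher, the store converges to it. But the tip of a spike can be changed with almost no effect on behavior over a given finite time. A category argument then supplies spikes for which the store visits both knots forever. Category arguments in Bayesian asymptotics are familiar from Freedman [3].

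*Proof.* **Step 1: Adding spikes.** Consider convex nonincreasing functions from $(0,\infty)$ to $[0,1]$ that vanish on $[1,\infty)$. Extend each to $0$ by continuity. Let $\mathcal X$ be the space of pairs $\chi=(\chi_1,\chi_2)$ of such functions, under locally uniform convergence on $(0,\infty)$. It is a compact metrizable space.

Use the types of Theorem I. For each $j$, choose distinct $x^1,x^2,x^3\in X_j$ and numbers $H_j,H_j'$ with

$$\max_PF_j<H_j<H_j'<\min_ix^i.$$

Write $y^i=x^i+U$. Some type $j_0$ has $\max_P F_{j_0}<a$ and mesh below $\varepsilon$ for all $U$. For this type take $x^1$ and $x^2$ to be the two extreme knots.

Let $\zeta\in\{0,1\}$ be independent of everything else, with $\Pr(\zeta=1)=\varepsilon/2$. Replace the curve $R$ of type $j$ by

$$R^\chi(p)=R(p)+\sum_{i=1}^2\big(H_j-F_j(y^i)\big)\,\chi_i\Big(\frac{|p-y^i|}{\eta_j}\Big)+\zeta\big(H_j'-F_j(y^3)\big)\Big(1-\frac{|p-y^3|}{\eta_j}\Big)^+.$$

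Here $\eta_j\in(0,1/j)$ is so small that the intervals $[y^i-\eta_j,y^i+\eta_j]$ are disjoint, lie in $(a,b)$ and contain no other knots, and that $R^\chi(p)<p$ for all $\chi$.

The added terms are convex between knots and locally Lipschitz away from them. Let $S_j^\chi$ be the set of all possible points $(y,R^\chi(y))$ with $y$ a knot. It is a union of two Lipschitz graphs over $K_j$. Thus (a), (∗) and (b) still hold, and almost surely a curve of type $j$ meets $S_j^\chi$ only at its knots.

The added terms do not involve $Z$, so they only translate the argument of $\gamma$ in (3). Continuity and the bounds $G_j$ are unaffected. In the proof of positivity we may take $j$ so large that no spike reaches any $p_i$, because each basic open set was listed infinitely often. So Condition D holds for every $\chi$, provided $w_j\le2^{-j}/G_j$ for large $j$.

**Step 2: Unequal spikes.** The set of $\chi$ with $\chi_1(0)=1>\chi_2(0)$ is dense. Indeed, replace $\chi_1(t)$ by $\max(\chi_1(t),1-t/s)$ and $\chi_2$ by $(1-s)\chi_2$, and let $s\downarrow0$. Let $D_1$ be a countable dense subset of this set. Define $D_2$ with the indices reversed.

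Enumerate $D_1\cup D_2$. For large $j$, take $w_j$ below $2^{-j}/G_j$ and below the numbers $\omega_j$ that Lemma 4 assigns to the first $j$ members of the enumeration. Also take $w_{j_0}>1-\varepsilon/2$. With these fixed weights, Lemma 4 applies to every $\chi\in D_1\cup D_2$.

Let $\chi\in D_i$. As before, almost surely every accumulation point $p$ is a knot, and the history determines $(J,U)$. Hence $R^\chi(p)=M(p)\ge M(y^i)=H_J$. When $\zeta=0$, the only knot this high is $y^i$. So $p_t\to y^i$ almost surely on $\{\zeta=0\}$.

**Step 3: Equal spikes.** For $i=1,2$ and $n\ge2$, let $\mathcal E_{i,n}$ be the set of $\chi$ for which

$$\Pr\big(|p_t-y^i|<1/n\text{ for some }t\ge n\ \big|\ \zeta=0\big)>1-1/n\tag{5}$$

holds for every $\delta\le1-1/n$ and every strategy $\sigma$ that is optimal for $(\chi,\delta)$. By Step 2, $\mathcal E_{i,n}$ contains $D_i$. We claim that it is open.

If $\chi^m\to\chi$ and $p^m\to p$, then $R^{\chi^m}(p^m)\to R^\chi(p)$ unless $p$ is a knot, which has probability zero. Thus, along any convergent sequence of pairs $(\chi,\sigma)$, the likelihood of each finite history converges almost surely. It follows that the value after each history is continuous in $(\chi,\delta,\sigma)$. So optimality is a closed condition.

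By Fatou's lemma, the probability in (5), with $t$ restricted to a finite range, is lower semicontinuous in $(\chi,\sigma)$. The unrestricted probability is a supremum of these and is also lower semicontinuous. The complement of $\mathcal E_{i,n}$ is therefore the projection of a compact set of triples $(\chi,\delta,\sigma)$. This proves the claim.

The sets $\{\chi_i(0)>1-1/n\}$ are also open and dense, since $\chi_i(0)=\sup_{t>0}\chi_i(t)$. By Baire's theorem, some $\chi$ with $\chi_1(0)=\chi_2(0)=1$ belongs to every $\mathcal E_{i,n}$. We use the prior defined by this $\chi$.

Fix $\delta$ and an optimal strategy. The events in (5) decrease with $n$, and (5) holds for all large $n$. So, given $\zeta=0$, both $y^1$ and $y^2$ are almost surely accumulation points. They are the only maximizers of $R^\chi$, and by Lemma 1 there are no other accumulation points. The event $\{J=j_0,\ \zeta=0\}$ gives (i).

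For (ii), fix $(J,U,Z)$ outside a null set. Changing $\zeta$ to $1$ makes $y^3$ the unique maximizer, and it alters the curve only on $I=[y^3-\eta_J,\,y^3+\eta_J]$. When $\zeta=0$, prices almost surely visit $I$ only finitely often. So for some finite history $h$ the following event has positive probability: $h$ occurs, no later price lies in $I$, and the accumulation points are $y^1$ and $y^2$. Setting $\zeta=1$ multiplies its probability by the likelihood ratio of $h$, which is positive. ∎

### D. Smooth Downward-Sloping Demand

The curves used so far have cusps, and their demand is not monotone. Neither feature is needed for learning.

**THEOREM III.** *There is a prior satisfying Condition D′ under which, almost surely, $\Pi$ is infinitely differentiable, $\Pi'<0$ on $P$, and $R$ has a unique maximizer $p^*$. For every $\delta\in[0,1)$ and every optimal strategy on $P$, $p_t\to p^*$ almost surely.*

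A smooth curve cannot be convex at an interior peak. We replace convexity by an inequality $R''+\beta R'>0$, where $\beta$ depends only on the point $(p,R(p))$. This inequality also survives averaging over the curves through a point, and it also excludes an interior maximum there.

All curves in the proof will satisfy

$$0<R(p)<p,\qquad pR'(p)<R(p)\quad(p\in P),\qquad R'(a)>0>R'(b).\tag{6}$$

The middle inequality says that $\Pi'<0$.

A *template* is a random function

$$f=G+qZ,\qquad q(p)=\epsilon\prod_{x\in X}(p-x)^2,\quad\epsilon>0,$$

where $G$ is continuous and piecewise polynomial on the real line, with a finite set of break points $X\subset(a,b)$. We require that $G$ have distinct values and nonzero one-sided derivatives on $X$. We also require that every realization of $f$ satisfy (6) and $f''>0$ on $P$, with both one-sided derivatives used on $X$. The points $(x,G(x))$, $x\in X$, are the *centers* of the template.

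Templates are plentiful. Take a polynomial $F$ satisfying (6), prices $p_1,\dots,p_k$, and a number $\Gamma>0$. There is a template with $f''>\Gamma$, $p_i\notin X$ and $G(p_i)=F(p_i)$, for which $f$ and $f'$ are uniformly as close as desired to $F$ and $F'$.

To construct it, divide $P$ into short intervals at points other than the $p_i$. On each interval $[x,x']$, add $(\Gamma+\|F''\|+1)(p-x)(p-x')$ to $F$. Restore the values at the $p_i$ with a Lagrange polynomial, which is small in $C^2$ when the intervals are short. Secure the requirements on $X$ by adding a small Hermite polynomial that vanishes at the $p_i$. Finally, take $\epsilon$ small.

We now smooth a template. Fix $L>2\sup|f'|$, the supremum being over all realizations and a neighborhood of $P$. For small $\tau>0$, let $\varphi$ be a smooth increasing bijection of the line that fixes $X$ and is the identity outside the $\tau$-neighborhood of $X$. Choose it so that all its derivatives vanish on $X$ and $0<\varphi'\le1+\tau$ elsewhere. The associated *block* is the random curve

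$$R(p)=f(\varphi(p-U))+LU,\qquad U=\tau V.$$

Its *boxes* $B_x$, $x\in X$, and its *signal set* $S$ are

$$B_x=[x-2\tau,\,x+2\tau]\times[G(x)-4L\tau,\,G(x)+4L\tau],$$

$$S=\{(x+u,\,G(x)+Lu):\ x\in X,\ u\in\tau\mathcal C\}.$$

Thus $S$ lies on finitely many lines of slope $L$, and its projection on the price axis is null.

**LEMMA 5.** *For all sufficiently small $\tau$, the block has the following properties.*

(i) *Its curves are infinitely differentiable, satisfy (6), have unique maximizers, and form a compact set in $C^2$. At points of the graph outside the boxes, $R''(p)=f''(p-U)>0$.*

(ii) *All its curves through a given point of $S$ have the same maximizer.*

(iii) *There is a function $\beta$ on $(\bigcup_xB_x)\setminus S$, bounded on compact subsets, such that $R''(p)+\beta(z)R'(p)>0$ for every curve of the block through $z=(p,r)$.*

(iv) *Its values at any distinct prices have a joint density. If these prices are more than $2\tau$ from $X$, the density at $(\mathbf p,\mathbf r)$ is an average of the template's densities at the points $(p_i-u,\,r_i-Lu)_i$, $0\le u\le\tau$.*

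*Proof.* The curves are smooth because $\varphi$ is flat at the break points. They form a compact set because they depend continuously on $(U,Z)$. The strict inequalities required of $f$ hold with a uniform margin, and $0\le\varphi'\le1+\tau$. So (6) and $f''(p-U)>0$ persist for small $\tau$.

Over $[x-2\tau,x+2\tau]$ the graph lies in $B_x$. Outside these intervals, $\varphi$ is the identity near $p-U$. By the piecewise convexity of $f$, the unique maximizer of $R$ is $x^*+U$, where $x^*$ maximizes $G$ on $X$. This proves (i).

Since $|R'|<L$, the function $R(p)-G(x)-L(p-x)$ is strictly decreasing. It vanishes at $p=x+U$. Hence a point of $S$ on the graph determines $U$, which gives (ii).

For the same reason, a point $z=(p,r)\in B_x\setminus S$ on the graph determines the sign of $p-x-U$, and this sign is not zero. Because $q$ vanishes to second order at $x$, the one-sided derivatives of $f$ at $x$ are those of $G$. For small $\tau$ it follows that $R'(p)\ne0$, with a sign $s(z)$ common to all curves of the block through $z$. Put

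$$\beta(z)=s(z)\big(1+\max|R''(p)/R'(p)|\big),$$

where the maximum is over those curves. Put $\beta(z)=0$ if there are none. The inequality in (iii) follows, and compactness gives the bound on $\beta$.

Finally, the numbers $\varphi(p_i-U)$ are distinct and almost surely outside $X$. Conditioning on $U$ and applying Lemma 3 gives (iv). ∎

*Proof of Theorem III.* We construct finitely many blocks at each stage $n=1,2,\dots$.

**Step 1: Choosing the templates of stage $n$.** Consider tuples $p_1<\dots<p_k$ with $k\le n$ and gaps at least $1/n$. For a small $\eta>0$, let $Q_n$ consist of the pairs $(\mathbf p,\mathbf r)$ with $\mathbf r\in\Omega(\mathbf p)$ such that:

* the ratios $r_i/p_i$ differ from one another, and from $0$ and $1$, by at least $\eta$;
* each $(p_i,r_i)$ is at least $\eta$ from the lines that carry the signal sets of earlier stages.

The set $Q_n$ is compact. Choose $\eta$ so that $Q_n$ is nonempty and, for each such $\mathbf p$, omits a subset of $\Omega(\mathbf p)$ of Lebesgue measure at most $2^{-n}$.

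Fix $(\mathbf p,\mathbf r)\in Q_n$. There is a polynomial $F$ satisfying (6) with $F(p_i)=r_i$. To find one, interpolate the ratios $r_i/p_i$ by a smooth demand curve with negative derivative that is nearly flat at $a$ and steep at $b$. Then approximate its profit curve in $C^1$ by a polynomial with the same values at the $p_i$.

We may assume that the graph of $F$ misses all earlier signal sets. Indeed, replace $F$ by $F+t\prod_i(p-p_i)$ for a suitable small $t$. As in (∗), the values of $t$ for which this graph meets those sets form a null set.

Take a compact neighborhood $\mathcal N$ of the graph that also misses those sets. Let $\beta^*>0$ bound all the earlier functions $|\beta|$ on $\mathcal N$. Choose a template whose graphs lie in the interior of $\mathcal N$, with $p_i\notin X$, $G(p_i)=r_i$, and

$$|f'|<1+\|F'\|,\qquad f''>2\beta^*(1+\|F'\|).$$

For small $\tau$, the curves of its block miss all earlier signal sets. They also satisfy

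$$R''(p)+\beta(z)R'(p)>0\tag{7}$$

at every point $z=(p,R(p))$ that lies in an earlier box and in none of their own boxes. Here $\beta$ is the function belonging to the earlier box.

By Lemma 3, the template's density is bounded away from zero on a ball around $(\mathbf p,\mathbf r)$ in which the prices stay away from $X$. Cover $Q_n$ by finitely many of the concentric balls of half the radius, say $l_n$ of them. Keep the corresponding templates.

Add very small constants to their functions $G$ so that all their centers are distinct. By Lemma 5(iv), there is $\kappa_n\in(0,\frac12)$ such that, for all small $\tau$, each block has density at least $\kappa_n$ on its smaller ball.

**Step 2: Choosing $\tau$ at stage $n$.** Take $\tau$ so small that all the preceding properties hold and the boxes of stage $n$ are pairwise disjoint. We require in addition that, for every block of every stage $m\le n$,

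$$\Pr(\text{its curve meets a stage-}n\text{ box of another block})\le2^{-n}\kappa_m/l_m.\tag{8}$$

This is possible because the boxes shrink to their centers as $\tau\downarrow0$. An earlier block passes through any given point with probability zero, by Lemma 5(iv). A block of stage $n$ converges uniformly to its template, and the template passes with probability zero through any given point other than its own centers.

**Step 3: The prior.** From each block of stage $m$, discard the curves that meet a box of another block of stage $m$ or later. By (8), the discarded probability is at most $2^{1-m}\kappa_m/l_m<1$. Let the prior be a mixture of the retained parts of all blocks, with positive weights that decrease fast enough to make $E\|R\|_{C^2}$ finite.

Its finite-dimensional laws are absolutely continuous by Lemma 5(iv), and they are carried by $\Omega(\mathbf p)$ by (6). Conversely, suppose that a Borel set $Y\subset\Omega(\mathbf p)$ has prior probability zero. Each block of stage $m$ then gives $Y$ probability at most $2^{1-m}\kappa_m/l_m$. For large $m$, the density bounds in Step 1 imply

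$$\operatorname{Leb}(Y)\le2^{-m}+l_m\cdot2^{1-m}/l_m=3\cdot2^{-m}.$$

So $Y$ is null, and Condition D′ holds.

**Step 4: Learning.** Almost surely $\nu$ is carried by retained curves and the $C^2$ norm is $\nu$-integrable. So $M$ may be differentiated twice under the integral.

Let $p$ be an accumulation point and put $z=(p,R(p))$. By Lemma 1, $\nu$ is carried by curves through $z$, and $p$ maximizes $M$. By (6), $p$ is interior. Thus

$$M'(p)=0,\qquad M''(p)\le0.\tag{9}$$

If $z$ lay in no box, every retained curve through $z$ would have positive second derivative there, contradicting (9). So $z$ lies in some box. It lies in only finitely many, since the true curve meets no box of a stage later than its own. Take the box of latest stage that contains $z$. Let $\mathcal B$ be its block, with signal set $S$ and function $\beta$.

A retained curve through $z$ belongs either to $\mathcal B$ or to a later stage. In the second case it misses $S$, and $z$ lies in none of its own boxes. If $z\notin S$, then Lemma 5(iii) and (7) give $\tilde R''(p)+\beta(z)\tilde R'(p)>0$ for every retained curve $\tilde R$ through $z$. Integrating against $\nu$ contradicts (9).

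Hence $z\in S$. All retained curves through $z$, including the true one, then belong to $\mathcal B$. By Lemma 5(ii) they share the unique maximizer $p^*$. Therefore $p=p^*$. ∎

For these priors, the errors that occur on finite menus disappear as the menu is refined.

**COROLLARY.** *Fix $\delta\in[0,1)$ and a prior from Theorem I or III. Let $A_n$ be finite menus with mesh tending to zero, and let $\bar p_n$ be the final price under an optimal strategy $\sigma_n$ on $A_n$. Then*

$$E\big[\max_PR-R(\bar p_n)\big]\to0.$$

*Proof.* Every subsequence has a further subsequence along which $\sigma_n$ converges to some $\sigma$. Every strategy on $P$ is a limit of strategies on the $A_n$, and values are continuous. So $\sigma$ is optimal on $P$. By Lemma 1, for every $t$,

$$ER(\bar p_n)\ge Ev_t^{\sigma_n}\longrightarrow Ev_t^{\sigma}$$

along this subsequence. By Lemma 1 and Theorem I or III, the right side tends to $E\max_PR$ as $t\to\infty$. ∎

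## 4. CONCLUSION

Consider many stores that share one of the priors of Theorems I and III, face the same demand, and learn separately. If they must choose from a finite list of two or more prices, each risks a permanent mistake. If they may choose any price in the interval, all of them converge to the best price, however impatient they are. Thus discounting, noisy sales and a positive density on every finite list do not by themselves imply lasting price dispersion. By Theorem II they do not even imply that a store's price converges.

Permanent errors return under an assumption about intervals. Suppose there is an open interval $I\subset P$ with two properties. First, with positive probability all maximizers of $R$ lie in $I$. Second, conditional on the whole restriction $R|_I$, there is almost surely a positive probability that no maximizer lies in $I$. Then no strategy converges almost surely to a best price.

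The argument is that of Lemma 2. If a strategy did so converge, then for some finite history $h$ there would be positive probability that $h$ occurs and that later prices stay in $I$ and converge to a point of $I$. Given $R$, this probability has the form $\ell_h(R)\phi(R|_I)$ with $\ell_h>0$. The event would then also have positive probability when no maximizer lies in $I$, a contradiction. Condition D is too weak for this argument because it limits what finitely many prices reveal, while a store with a continuum of choices can use infinitely many.

Our results have two limits. They concern almost every demand curve under the prior, and they say nothing about a curve fixed outside that set. Also, the smooth example has densities that are positive almost everywhere, but we have not shown that they are continuous. We do not know whether almost sure learning is compatible with smooth curves and continuous positive densities together.
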